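# Near-stationary points of piecewise-concave functions over polyhedra: dimension-free oracle bounds

Claude

*Autonomous unpublished manuscript*

We study the minimization of the maximum of $m$ concave, $L$-Lipschitz, possibly nonsmooth functions subject to $p$ linear inequalities. The task is to get within distance $\delta$ of an $\epsilon$-stationary point in the sense of Clarke, using values and supergradients of the components. For general Lipschitz functions this takes a number of oracle calls exponential in the dimension. We show that for piecewise-concave functions the cost is governed instead by $E=p+\kappa\log(2m/\kappa)$, where $\kappa=\min\{m,L^2/\epsilon^2\}$. For $\epsilon\le L$ and initial gap $\Delta$, a deterministic method needs at most $(1+\Delta/(\delta\epsilon))(L/\epsilon)^2e^{O(E)}$ calls, in every dimension. Conversely, if $m\ge2$, $\epsilon\le L/40$ and $\Delta\ge7L\delta$, every randomized method needs $e^{\Omega(E)}$ calls in the worst case over all dimensions. The method collects its bundle by maximizing concave functions, and its stopping test is justified by a fixed-point argument. The bounds concern oracle calls, not arithmetic operations.

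*Key words:* Nonsmooth optimization; Piecewise-concave functions; Minmax problems; Oracle complexity; Near-stationarity

*MSC subject classification:* 90C47; 90C26; 90C60; 49J52

---

## 1. Introduction

This paper deals with the Piecewise Concave Problem (PCP)

$$\min_{x\in X} f(x),\qquad f(x)\triangleq\max_{i\in I}f_i(x),\tag{1}$$

under the following assumptions:

- the *components* $f_i:\mathbb R^n\to\mathbb R$, $i\in I=\{1,\dots,m\}$, are concave and $L$-Lipschitz in the Euclidean norm;
- $X=\{x\in\mathbb R^n \mid Cx\le b\}$ is a known polyhedron, not necessarily bounded, defined by $p\ge0$ inequalities;
- a point $x^0\in X$ is given, with $f(x^0)-\inf_Xf\le\Delta$;
- one *oracle call* at $x$ returns the value $f_i(x)$ and a supergradient $g_i(x)$ for every $i\in I$.

A typical source of such problems is two-stage robust optimization with $m$ scenarios. There $f_i(x)=\min_{z\in Z_i}\phi_i(x,z)$ is the cost of decision $x$ in scenario $i$ after optimal recourse, and it is concave when $\phi_i$ is affine in $x$. Systems of reverse convex inequalities, binary constraints among them, also lead to (1); see [9].

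Gaudioso, Giallombardo and Miglionico [9] proposed a bundle-type method for PCP, based on the fact that the linearization of a component overestimates it. Their stopping criterion is approximate $\theta$-stationarity [7]: a convex combination of supergradients of *nearly* active components is small, up to a normal vector. This does not imply that an approximately stationary point lies nearby (see Remark 3). We ask what it costs to guarantee that one does.

Let $f^\circ$ be the Clarke directional derivative [5], and let $T_X(x)$ be the cone of feasible directions at $x$. A point $x\in X$ is *$\epsilon$-stationary* if

$$f^\circ(x;d)\ge-\epsilon\|d\|\qquad\forall d\in T_X(x).\tag{2}$$

Equivalently, $\operatorname{dist}(0,\partial f(x)+N_X(x))\le\epsilon$, where $\partial f$ is the Clarke subdifferential and $N_X$ is the normal cone. For differentiable components, $f^\circ$ is the ordinary directional derivative. A point of $X$ is *$(\delta,\epsilon)$-near-stationary* if it lies within distance $\delta$ of an $\epsilon$-stationary point.

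Piecewise-concave functions go back to Zangwill [19], and much of the later work addresses global minimization, see for example [8]. In reverse convex programming, Ueing [18] obtained global solutions by reversing subsets of the constraints and solving the resulting convex programs; see also [3].

The complexity of nonsmooth stationarity has been studied more recently. Zhang et al. [20] showed that $\epsilon$-stationary points of Lipschitz functions cannot be found with a bounded number of calls. They gave a randomized method, with dimension-free rate $\tilde O(\delta^{-1}\epsilon^{-3})$, for Goldstein stationarity, a relaxation of near-stationarity in which gradients from different points may be averaged. That rate is optimal for zero-respecting methods, up to logarithms [12]. Deterministic dimension-free methods for this relaxation do not exist in general [10], although they do for difference-of-convex functions [11].

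Near-stationarity is much harder. It has dimension-free complexity for weakly convex functions [6], but Kornowski and Shamir [13] proved that Lipschitz functions require $e^{\Omega(n)}$ calls. Tian, Zhou and So [17] asked what can be done beyond weak convexity, and obtained bounds that depend on continuity moduli of the subdifferential. Our assumptions give neither weak convexity nor control of such moduli, and we know of no earlier dimension-free bound for near-stationarity in PCP.

We determine the oracle complexity of this task up to the constant in the exponent and a polynomial factor. For $0<\epsilon\le L$, let

$$\kappa\triangleq\min\Big\{m,\frac{L^2}{\epsilon^2}\Big\},\qquad E\triangleq p+\kappa\log\frac{2m}{\kappa}.\tag{3}$$

Theorem 1 gives a deterministic method that uses at most $(1+\Delta/(\delta\epsilon))(L/\epsilon)^2e^{O(E)}$ calls. Theorem 2 shows that $e^{\Omega(E)}$ calls are necessary in the worst case over all dimensions, even with randomization, when $m\ge2$, $\epsilon\le L/40$ and $\Delta\ge7L\delta$. In that range, three consequences follow.

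- For fixed $m$ and $p$, near-stationarity costs $O(\Delta L^2\delta^{-1}\epsilon^{-3})$ calls, however large $n$ is.
- With the other parameters fixed, the cost grows polynomially in $m$, with degree $\Theta(L^2/\epsilon^2)$.
- On polytopes, two components already force $e^{\Omega(p)}$ calls at constant accuracy.

A bounded $X$ has $p>n$, so independence of the dimension matters mainly when few constraints are present, or few are nearly active (Remark 2).

Like the method of [9], ours minimizes an upper model made of linearizations. The difference lies in the bundle points, which we generate by *maximizing* concave functions. The resulting model need not approximate $f$ pointwise. Nevertheless, Brouwer's theorem shows that it reveals a descent step whenever no $\epsilon$-stationary point is nearby.

The method is described in §2 and analyzed in §3, where we also treat weakly concave components. The lower bound is proved in §4, and §5 lists the questions left open.

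## 2. Finding near-stationary points of PCP

We write $B(x,r)$ for a closed ball, $\Pi_K$ for the projection onto a closed convex set $K$, and $R(x)$ for the index set of the constraints active at $x$. We fix

$$t\triangleq\frac\delta3,\qquad\eta\triangleq\frac{\epsilon t}{8},\qquad k\triangleq\Big\lceil\Big(\frac{48L}{\epsilon}\Big)^2\Big\rceil .$$

Each iteration works around a *stability center* $y\in X$. We translate the coordinates so that $y=0$, and put $g_i\triangleq g_i(0)$. By concavity,

$$f(a)\le f(0)+\max_{i\in I}g_i^\top a\qquad\forall a\in\mathbb R^n.\tag{4}$$

We distinguish *case A*, where $m\le L^2/\epsilon^2$, from *case B*, where $m>L^2/\epsilon^2$. In case A, let $W$ be the span of the rows of $C$ and of $g_1,\dots,g_m$. In case B, let $W$ be the span of the rows of $C$ alone. Write $x=x_W+x_\perp$ for the decomposition along $W$ and $W^\perp$. Feasibility of $x$ and the set $R(x)$ depend only on $x_W$, and in particular $W^\perp\subseteq X$. The step will be sought in

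$$D\triangleq\{x\in X \mid \|x_W\|\le4t,\ \|x_\perp\|\le t\}.$$

By the usual volume argument, the ball of radius $4t$ in $W$ has a $t$-net $Q$ with at most $9^{\dim W}$ points. A *cell* is a nonempty set of the form

$$K=\{x\in D \mid R\subseteq R(x),\ \|x_W-q\|\le t\},\qquad R\subseteq\{1,\dots,p\},\ q\in Q .$$

Cells are convex and compact, and have diameter at most $3t$. There are at most $2^p9^{\dim W}$ of them.

Next, define $2m$ concave $L$-Lipschitz functions by $H_i\triangleq f_i$ and $H_{m+i}(x)\triangleq-g_i^\top x_\perp$, for $i\in I$. A *probe* is a function of the form

$$H=\min_{i\in S}f_i\quad\text{(case A)},\qquad\qquad H=\frac1k\sum_{l=1}^kH_{j_l}\quad\text{(case B)},$$

where $\emptyset\ne S\subseteq I$ and $1\le j_1\le\dots\le j_k\le2m$. For every cell $K$ and every probe $H$, we pick $z^1\in K$ and run the projected supergradient method

$$z^{l+1}=\Pi_K(z^l+\varsigma u^l),\qquad\varsigma\triangleq\frac{3t}{L\sqrt k},\qquad l=1,\dots,k.\tag{5}$$

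Here $u^l$ is the supergradient of $H$ obtained from one oracle call at $z^l$. In case A it is $g_i(z^l)$ for an index $i$ attaining the minimum. In case B it is the average of the supergradients of the $k$ terms.

The *bundle* $Z$ consists of the points $z^1,\dots,z^k$ of all these runs. It defines the model

$$\hat f_i(x)\triangleq\min_{z\in Z}\{f_i(z)+g_i(z)^\top(x-z)\},\qquad\hat f(x)\triangleq\max_{i\in I}\hat f_i(x),\tag{6}$$

which satisfies $\hat f\ge f$. Let $\hat I(x)\triangleq\{i \mid \hat f_i(x)=\hat f(x)\}$.

The gap $\hat f(x)-f(x)$ may be large. The next lemma says that the components active in the model at $x$ almost reach the value $\hat f(x)$, all together, at some other point of the same cell. In case B we use Maurey's sampling argument [14], in the spirit of the dimension-free Helly theorem of [1].

**Lemma 1.** *For every cell $K$ and every $x\in K$ there is $z\in K$ such that*

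$$f_i(z)\ge\hat f(x)-\eta\quad\forall i\in\hat I(x),\qquad\qquad g_i^\top(z-x)_\perp\le\eta\quad\forall i\in I.\tag{7}$$

*Proof.* A hat on $H$ or $H_j$ will mean that each $f_i$ is replaced by $\hat f_i$. Consider the run (5) for $K$ and a probe $H$. By (6), $\hat H(x)\le H(z^l)+u^{l\top}(x-z^l)$ for every $l$. Moreover,

$$\|z^{l+1}-x\|^2\le\|z^l-x\|^2-2\varsigma\,u^{l\top}(x-z^l)+\varsigma^2L^2 .$$

Summing over $l$, we find that the average of $u^{l\top}(x-z^l)$ is at most $9t^2/(2\varsigma k)+\varsigma L^2/2=3tL/\sqrt k\le\eta/2$. Therefore

$$\hat H(x)\le\max_KH+\eta/2\qquad\text{for every probe }H.\tag{8}$$

In case A, take $S=\hat I(x)$ and let $z$ maximize the corresponding probe on $K$. The first part of (7) follows from (8). The second part holds because $g_i\in W$.

In case B, we find $z\in K$ with $H_j(z)\ge\hat H_j(x)-\eta$ for all $j\le2m$, which implies (7). By the minimax theorem, it suffices to prove that

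$$\sum_j\lambda_j\hat H_j(x)\le\max_K\sum_j\lambda_jH_j+\eta\tag{9}$$

for every probability vector $\lambda\in\mathbb R^{2m}$. Let $z^*$ attain the maximum in (9). By optimality, there are supergradients $u_j$ of $H_j$ at $z^*$ such that $\bar u=\sum_j\lambda_ju_j$ satisfies $\bar u^\top(z-z^*)\le0$ on $K$.

Draw $k$ indices independently from $\lambda$. Let $H$ be the probe they define, and let $u$ be the average of the corresponding vectors $u_j$. Then $\mathbb E\|u-\bar u\|\le L/\sqrt k$, and for all $z\in K$

$$H(z)\le H(z^*)+u^\top(z-z^*)\le H(z^*)+3t\|u-\bar u\| .$$

Taking expectations in (8), we obtain

$$\sum_j\lambda_j\hat H_j(x)=\mathbb E\hat H(x)\le\sum_j\lambda_jH_j(z^*)+\frac{3tL}{\sqrt k}+\frac\eta2,$$

which gives (9). $\square$

We can now state the Piecewise-Concave Near-Stationarity (PCNS) algorithm.

---

**Algorithm 1** PCNS

**Input:** $x^0\in X$, parameters $L$, $\delta>0$, $\epsilon\in(0,L]$

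**Output:** a $(\delta,\epsilon)$-near-stationary point

1. Set $y=x^0$. ▷ Initialization
2. Call the oracle at $y$, and form $D$, the cells and the probes around $y$. ▷ Reset the bundle
3. Run (5) for every cell and every probe, and form $\hat f$. ▷ Ascent phase
4. Find a minimizer $x_+$ of $\hat f$ over $D$. ▷ Model minimization
5. If $\hat f(x_+)>f(y)-\epsilon t/2$, return $y$. ▷ Stopping test
6. Set $y=x_+$ and go to 2. ▷ Serious step

---

**Remark 1.** Step 4 makes no oracle calls. By selecting one affine piece of each $\hat f_i$ in all possible ways, it reduces to at most $|Z|^m$ explicit convex programs. Our bounds do not count this work.

## 3. Termination properties of PCNS

The main point is that Step 5 never stops too early. We fix an iteration, with center $y=0$, and construct two continuous maps. The first decreases $f$. The second transfers lower bounds from $\hat f$ to $f$.

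The first map comes from a deformation lemma of the type due to Chang [4], which we prove in the form needed here.

**Lemma 2.** *Suppose that $0$ is not $(\delta,\epsilon)$-near-stationary. Then there is a continuous map $\Phi:X\cap B(0,2t)\to X$ such that, for every $a$ in its domain,*

$$\|\Phi(a)-a\|\le t,\qquad f(\Phi(a))\le f(a)-\epsilon t .$$

*Proof.* Let $U=X\cap B(0,3t)$. For each $x\in U$ there is a unit vector $d_x\in T_X(x)$ with $f^\circ(x;d_x)<-\epsilon$. By upper semicontinuity of $f^\circ$, we can choose $r_x>0$ such that, throughout $B(x,2r_x)$, we have $f^\circ(\cdot\,;d_x)<-\epsilon$ and the constraints inactive at $x$ hold. Then $z+\mu d_x\in X$ whenever $z\in X\cap B(x,r_x)$ and $0\le\mu\le r_x$.

Cover $U$ by the interiors of finitely many of these balls $B(x_j,r_j)$, with directions $d_j$. Take a subordinate partition of unity $\pi_j$, and set $d(z)=\sum_j\pi_j(z)d_j$. Choose an integer $N$ such that $\mu=t/N\le\min_jr_j$.

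For $z\in U$, the point $z+\mu d(z)$ is a convex combination of feasible points. The segment joining it to $z$ lies in $B(x_j,2r_j)$ whenever $\pi_j(z)>0$. By sublinearity, $f^\circ(\cdot\,;d(z))<-\epsilon$ along this segment. The mean value theorem [5] then gives $f(z+\mu d(z))\le f(z)-\epsilon\mu$.

Let $\Phi$ be the $N$th iterate of $z\mapsto z+\mu d(z)$. Each step has length at most $\mu$, so iterates starting in $X\cap B(0,2t)$ remain in $U$, and both inequalities follow. $\square$

The second map is obtained from Lemma 1 by Browder's selection argument [2].

**Lemma 3.** *There is a continuous map $\Theta:D\to D$ such that, for every $x\in D$:*

*(a) $R(x)\subseteq R(\Theta(x))$;*

*(b) $\|(\Theta(x)-x)_W\|<3t$;*

*(c) $g_i^\top(\Theta(x)-x)_\perp<2\eta$ for all $i\in I$;*

*(d) $f(\Theta(x))>\hat f(x)-2\eta$.*

*Proof.* Let $\Gamma(x)$ be the set of points $z\in D$ that satisfy (a), (b) and (c) in place of $\Theta(x)$, together with

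$$f_i(z)>\hat f(x)-2\eta\qquad\forall i\in\hat I(x).$$

The set $\Gamma(x)$ is convex, because the components are concave. It is nonempty by Lemma 1, applied to a cell that contains $x$ and has $R=R(x)$; note that the $W$-parts of two points of a cell are within $2t$ of each other.

For $x'\in D$ close to $x$ we have $R(x')\subseteq R(x)$ and $\hat I(x')\subseteq\hat I(x)$. The remaining inequalities are strict. Hence each $z\in\Gamma(x)$ belongs to $\Gamma(x')$ for all $x'$ in a neighborhood of $x$ in $D$.

Cover $D$ by finitely many such neighborhoods, with associated points $z_j$, and take a subordinate partition of unity $\pi_j$. Then $\Theta(x)=\sum_j\pi_j(x)z_j$ is continuous and belongs to $\Gamma(x)$. Property (d) follows because $\hat I(x)\ne\emptyset$. $\square$

We now show that the images of the two maps meet at a suitable point. This is a linking argument, as in the saddle point theorem of Rabinowitz [15].

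**Lemma 4.** *If $0$ is not $(\delta,\epsilon)$-near-stationary, then $\min_D\hat f\le f(0)-\epsilon t/2$.*

*Proof.* Let $A=W^\perp\cap B(0,2t)$, which is contained in $X$. For $a\in A$ put $v(a)=\Phi(a)-a$, so that $\|v(a)\|\le t$. The map

$$(x,a)\mapsto\Big(\Pi_{D\cap W}\big(x_W+v(a)_W-\Theta(x)_W\big)+v(a)_\perp,\ \ \Theta(x)_\perp-v(a)_\perp\Big)$$

is continuous and sends the compact convex set $D\times A$ into itself. By Brouwer's theorem it has a fixed point $(x,a)$. Write $z=\Theta(x)$ and $v=v(a)$. Then

$$x_\perp=v_\perp,\qquad a=z_\perp-v_\perp=(z-x)_\perp,\tag{10}$$

and the vector $\nu\triangleq v_W-z_W$ is normal to $D\cap W$ at $x_W$. We claim that $\nu=0$.

Since $0\in D\cap W$, we have $\nu^\top x_W\ge0$. If $\|x_W\|=4t$, Lemma 3(b) would give

$$\nu^\top x_W=v_W^\top x_W+(x_W-z_W)^\top x_W-\|x_W\|^2<4t^2+12t^2-16t^2=0 .$$

Hence $\|x_W\|<4t$, and $\nu$ is normal to $X\cap W$ at $x_W$. By Lemma 3(a), both $\pm(z_W-x_W)$ are feasible directions at $x_W$, so $\nu^\top(z_W-x_W)=0$. Also, $v_W=\Phi(a)_W$ belongs to $X\cap W$, so $\nu^\top(v_W-x_W)\le0$. Subtracting gives $\|\nu\|^2\le0$, which proves the claim.

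Thus $z_W=v_W$, and (10) yields $z=a+v=\Phi(a)$. By (4), (10) and Lemma 3(c), we have $f(a)\le f(0)+2\eta$. Lemma 3(d) and Lemma 2 now give

$$\hat f(x)\le f(z)+2\eta\le f(a)-\epsilon t+2\eta\le f(0)-\epsilon t+4\eta=f(0)-\frac{\epsilon t}{2}.\qquad\square$$

**Theorem 1.** *Let $\delta>0$ and $0<\epsilon\le L$. For every $n$, PCNS returns a $(\delta,\epsilon)$-near-stationary point of (1) after at most*

$$\Big(1+\frac{\Delta}{\delta\epsilon}\Big)\frac{L^2}{\epsilon^2}\,e^{c_1E}$$

*oracle calls, where $E$ is defined in (3) and $c_1$ is an absolute constant.*

*Proof.* By Lemma 4, a point returned at Step 5 is $(\delta,\epsilon)$-near-stationary. Since $f\le\hat f$, every serious step decreases $f$ by at least $\epsilon\delta/6$. Hence there are at most $1+6\Delta/(\delta\epsilon)$ iterations.

An iteration makes one call at the center, and $k\le2305L^2/\epsilon^2$ calls for each pair of a cell and a probe. In case A we have $\kappa=m$, and the number of pairs is at most $2^p9^{p+m}2^m=18^{p+m}$. In case B we have $\kappa\le k\le2305\kappa$, and the number of pairs is at most

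$$18^p\binom{2m+k}{k}\le18^p\Big(e\Big(1+\frac{2m}k\Big)\Big)^k\le18^p\Big(\frac{3em}{\kappa}\Big)^{2305\kappa}.$$

Both bounds are $e^{O(E)}$, because $\log(2m/\kappa)\ge\log2$. Constant factors are absorbed since $E\ge\log2$. $\square$

**Remark 2.** An iteration and its analysis involve only points of $B(y,5t)$. Constraints whose hyperplanes miss this ball can therefore be dropped for that iteration. So $p$ may be replaced in Theorem 1 by the largest number of constraint hyperplanes that pass within $2\delta$ of one feasible point. Also, $m\le e^E$, so charging separately for each component only changes $c_1$.

The result extends to weakly concave components. These include recourse functions $\min_{z\in Z_i}\phi_i(x,z)$ in which every $\phi_i(\cdot,z)$ is $L$-Lipschitz and has a $\rho$-Lipschitz gradient.

**Corollary 1.** *Assume, instead of concavity, that each $f_i-\frac\rho2\|\cdot\|^2$ is concave for a known $\rho>0$, and that the oracle returns Clarke subgradients of the components. For $0<\epsilon\le L$, a $(\delta,\epsilon)$-near-stationary point can be found deterministically with at most*

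$$\Big(1+\frac{\Delta}{\delta\epsilon}+\frac{\rho\Delta}{\epsilon^2}\Big)\frac{L^2}{\epsilon^2}\,e^{O(E)}$$

*oracle calls.*

*Proof.* Let $\delta'=\min\{\delta,\epsilon/(23\rho)\}$ and $t=\delta'/3$. At each center $y$, perform one iteration of PCNS on the concave functions $f_i-\frac\rho2\|\cdot-y\|^2$, with parameters $2L$, $\delta'$ and $\epsilon/2$. Lemmas 1–4 still apply: they use the constant $L$ only to bound supergradients at points of $D$, and these now have norm at most $L+5\rho t\le2L$. The change of parameters multiplies $E$ by at most $16$.

If the iteration stops, then $y$ is $(\delta,\epsilon)$-near-stationary for $f$, because $\rho\delta'\le\epsilon/2$. Otherwise, since $\|x_+-y\|^2\le17t^2$,

$$f(x_+)\le f(y)-\frac{\epsilon t}4+\frac{17\rho t^2}2\le f(y)-\frac{\epsilon t}8 .$$

Hence there are at most $1+24\Delta/(\delta'\epsilon)$ iterations. $\square$

## 4. Worst-case instances

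We now show that the order of the exponent in Theorem 1 cannot be improved. We follow the plan of Kornowski and Shamir [13]; see also [16]. One variable hides the exact position of an apparent minimizer, and a descent channel leaves that point in a random direction. The difficulty here is to realize this with few concave components, each of which the algorithm observes separately.

The variables are $x=(s,\xi)\in\mathbb R\times\mathbb R^N$, and $x^0=0$. The part of the construction that involves $\xi$ has four ingredients:

- a polyhedron $Y\subseteq\mathbb R^N$ containing $0$;
- a function $G(\xi)=\max_{a\in\mathcal A}a^\top\xi$, where $\mathcal A$ is a finite set of unit vectors;
- a seminorm $h\le\|\cdot\|$;
- a random vector $w$ with $\|w\|\le2$.

Put $G_w(\xi)\triangleq G(\xi)-w^\top\xi$. For some $\alpha\in(0,1]$ and $\beta>0$ we require the following.

**(H1)** $G(\xi)-h(\xi)\ge\alpha\|\xi\|$ for all $\xi\in Y$.

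**(H2)** For every realization of $w$ and every $\xi\in Y$ with $G_w(\xi)>-2$, there is a unit vector $e\in T_Y(\xi)$ with $G_w'(\xi;e)\le-\alpha$.

**(H3)** $\Pr\{w^\top\xi>h(\xi)\}\le\beta$ for every $\xi\in\mathbb R^N$.

We use two families. In both, $\sigma$ is a vector of independent uniform signs, and (H3) follows from Hoeffding's inequality $\Pr\{\sigma^\top\zeta>\lambda\|\zeta\|\}\le e^{-\lambda^2/2}$.

*Family 1 (many constraints).* Let $\xi=(\zeta,u)\in\mathbb R^d\times\mathbb R$, and

$$Y=\{\xi \mid \sqrt d\,\|\zeta\|_\infty\le u\le4\},\qquad G(\xi)=u,\qquad h(\xi)=\frac{\|\zeta\|}{2},\qquad w=\Big(\frac{2\sigma}{\sqrt d},0\Big).$$

On $Y$ we have $\|\zeta\|\le u$, so $G-h\ge u/2\ge\|\xi\|/4$. The linear function $G_w$ has minimum $-4$ on $Y$, attained at $(4\sigma/\sqrt d,4)$. Since $Y$ has diameter $8$, the direction toward this vertex has slope at most $-1/4$ wherever $G_w>-2$. Thus (H1)–(H3) hold with

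$$\alpha=\frac14,\qquad\beta=e^{-d/32}.$$

*Family 2 (many components).* Let $\xi$ consist of $J$ blocks $\xi_1,\dots,\xi_J\in\mathbb R^r$, and let $Y=\mathbb R^{Jr}$. Take a $1$-net of the unit sphere of $\mathbb R^r$ consisting of at most $3^r$ unit vectors. Let $\mathcal A$ be the set of vectors with one block in this net and the other blocks zero. Then $|\mathcal A|\le J3^r$ and

$$\frac{\|\xi\|}{2\sqrt J}\le\frac12\max_j\|\xi_j\|\le G(\xi)\le\max_j\|\xi_j\| .$$

Set $h(\xi)=\|\xi\|/(4\sqrt J)$ and $w=2\sigma/(J\sqrt r)$. For $e=\sigma/\sqrt{Jr}$ we have $G_w'(\xi;e)\le G(e)-w^\top e\le-1/\sqrt J$. Thus (H1)–(H3) hold with

$$\alpha=\frac1{4\sqrt J},\qquad\beta=e^{-Jr/128}.$$

We turn to the variable $s$. Let $\varphi(s)=\sqrt{1+s^2}-1$. Call a smooth function $\psi$ *admissible* if $|\psi|\le1/10$, $|\psi'|\le1$ and $|\psi''|\le\varphi''$ on $\mathbb R$. For such a $\psi$, the functions

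$$\tau_+(s)=4s-\varphi(s)+\psi(s),\qquad\tau_-(s)=-2s$$

are concave, and $2\le\tau_+'\le6$. They agree at exactly one point $s^*$, and $|s^*|\le1/40$. Let $\tau=\max\{\tau_+,\tau_-\}$. The function $\omega\triangleq\tau-\varphi$ is minimized at $s^*$, with $|\omega(s^*)|\le1/10$ and $\omega(0)\le1/10$.

Define $\Lambda(s)\triangleq\varphi(s)-\varphi(s^*)-\varphi'(s^*)(s-s^*)$, which is positive for $s\ne s^*$. For $\gamma\in(0,1/2]$, let

$$M(s,\xi)\triangleq\varphi(s)+\max\{h(\xi),\ w^\top\xi+\gamma-\Lambda(s)\}.\tag{11}$$

Since $\varphi-\Lambda$ is affine, $M$ is convex. Hence the functions

$$\tau_\pm(s)+a^\top\xi-M(s,\xi),\qquad a\in\mathcal A,\tag{12}$$

are concave. Their slopes are at most $7$ in $s$ and at most $3$ in $\xi$, so they are $8$-Lipschitz. Their maximum is $F\triangleq\tau+G-M$. The instances are as follows.

- In Family 1, $f=F$ and $X=[-1,1]\times Y$. There are two components and $2d+3$ constraints.
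- In Family 2, $f=\max\{F,-1\}$ and $X=\mathbb R^{1+Jr}$. There are at most $2J3^r+1$ components and no constraints.

In both families $f(0)\le1/10$. In Family 1, $F\ge\omega+\min\{G-h,G_w-\gamma\}\ge-4.6$ on $X$. So the initial gap is always at most $5$.

**Lemma 5.** *If $\epsilon<\alpha$, every $\epsilon$-stationary point of these instances satisfies $F\le-1$.*

*Proof.* Let $x=(s,\xi)\in X$ satisfy $F(x)>-1$, so that $f=F$ near $x$. For a direction $(d_s,d_\xi)$, subadditivity of the Clarke derivative gives

$$F^\circ(x;(d_s,d_\xi))\le\tau^\circ(s;d_s)+G'(\xi;d_\xi)+\max_{(\mu_s,\mu_\xi)\in\partial M(x)}\big(-\mu_sd_s-\mu_\xi^\top d_\xi\big).\tag{13}$$

In each of three cases we find a feasible direction that violates (2).

If $s\ne s^*$, take $d_s=\operatorname{sign}(s^*-s)$ and $d_\xi=0$. Since $|\mu_s|\le1$, the right-hand side of (13) is at most $-2+1\le-\alpha$.

If $s=s^*$ and $h(\xi)\ge w^\top\xi+\gamma$, then $\xi\ne0$, and we take the direction $(0,-\xi)$. Every $\mu_\xi$ is a convex combination of $w$ and a subgradient of $h$ at $\xi$, so $\mu_\xi^\top\xi\le h(\xi)$. By (H1), the right-hand side of (13) is at most $-G(\xi)+h(\xi)\le-\alpha\|\xi\|$.

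If $s=s^*$ and $h(\xi)<w^\top\xi+\gamma$, then $\mu_\xi=w$ and $F(x)=\omega(s^*)+G_w(\xi)-\gamma$. Hence $G_w(\xi)>-2$. For the direction $(0,e)$ provided by (H2), the right-hand side of (13) is at most $-\alpha$. $\square$

A randomized algorithm chooses each query, and its output, as a measurable function of its random seed and of the previous answers. Queries need not be feasible. We let the oracle return the least-norm supergradient of each component.

**Lemma 6.** *Let $\epsilon<\alpha$ and $(T+1)\beta\le1/4$. For every randomized algorithm that makes at most $T$ calls, there are an admissible $\psi$, a realization of $w$ and $\gamma\in(0,1/2]$ for which the output is $(1/10,\epsilon)$-near-stationary with probability at most $3/8$.*

*Proof.* Call *decoy* the problem obtained by replacing $M$ with $\varphi(s)+h(\xi)$ in (12). It involves neither $w$ nor $\gamma$. Its oracle answers at $(s,\xi)$ depend on $\psi$ only through $\psi(s)$ and $\psi'(s)$, by formulas that make sense for any smooth $\psi$. We extend the algorithm arbitrarily to answer sequences that no valid instance produces.

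Let $\psi(s)=e^{-s^2}P(s)$, where $P$ is a polynomial of degree at most $2T$ with independent standard Gaussian coefficients. Run the algorithm on the decoy. We may assume that it makes exactly $T$ calls. Let $(s_l,\xi_l)$, $l=1,\dots,T+1$, be the queries followed by the output.

We claim that, almost surely, $\tau_+(s_l)\ne\tau_-(s_l)$ for all $l$. It suffices to consider an index $l$ for which $s_l$ differs from all earlier $s_j$. Condition on the seed and on $P(s_j),P'(s_j)$ for $j<l$. These data determine $s_l$. Each observation is a linear functional of the coefficients, chosen on the basis of the earlier ones. By induction, the conditional law of $P$ is therefore a nondegenerate Gaussian on the affine space of polynomials compatible with the observations. The polynomial $\prod_{j<l}(s-s_j)^2$ is a direction of this space and does not vanish at $s_l$. Hence $P(s_l)$ has a conditional density, and the claim follows.

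The function $\psi$ is admissible whenever the coefficients of $P$ are small enough, so admissibility has positive probability. From now on we condition on it. Then $\Lambda(s_l)>0$ for all $l$, almost surely. We can therefore fix $\gamma\in(0,1/2]$ such that

$$\Pr\{\Lambda(s_l)\le\gamma\text{ for some }l\}\le1/8 .$$

Draw $w$ independently of the run. By (H3),

$$\Pr\{w^\top\xi_l>h(\xi_l)\text{ for some }l\}\le(T+1)\beta\le1/4 .$$

With probability at least $5/8$, neither event occurs. The first term of the maximum in (11) is then strictly the larger at every $(s_l,\xi_l)$, so each component agrees with its decoy near these points. By induction on $l$, the run on the true instance coincides with the run on the decoy.

In that case the output, if feasible, satisfies $F=\omega+G-h\ge-1/10$. By Lemma 5 and the Lipschitz bound, its distance from every $\epsilon$-stationary point is at least $9/80>1/10$. Averaging over $\psi$ and $w$ gives a fixed instance on which the algorithm fails with probability at least $5/8$. $\square$

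**Theorem 2.** *Let $m\ge2$, $p\ge0$, $0<\epsilon\le L/40$ and $\Delta\ge7L\delta$. Suppose that a randomized algorithm makes at most $T$ oracle calls and returns a $(\delta,\epsilon)$-near-stationary point with probability at least $1/2$, on every instance of (1), in any dimension, with at most $m$ components and at most $p$ constraints. Then*

$$T+1\ge\tfrac14e^{c_2E}$$

*for an absolute constant $c_2>0$. More precisely:*

*(a) if $p\ge5$, instances with two components and bounded $X$ force $T+1>\frac14e^{p/192}$;*

*(b) if $m\ge1600$, unconstrained instances force $T+1>\frac14\exp\big(10^{-6}\kappa\log(2m/\kappa)\big)$.*

*Proof.* Replace $f(x)$ by $\frac54L\delta\,f(x/(10\delta))$, and $X$ by $10\delta X$. The components become $L$-Lipschitz, and the initial gap is at most $7L\delta$. Moreover, $(\delta,\epsilon)$-near-stationarity for the rescaled instance corresponds to $(1/10,8\epsilon/L)$-near-stationarity for the original one. By Lemma 6, $T+1>1/(4\beta)$ whenever $8\epsilon/L<\alpha$.

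For (a), use Family 1 with $d=\lfloor(p-3)/2\rfloor\ge p/6$. Here $8\epsilon/L\le1/5<\alpha$.

For (b), note that $\kappa\ge1600$, and use Family 2 with

$$J=\Big\lfloor\frac{\kappa}{1600}\Big\rfloor\ge\frac\kappa{3200},\qquad r=\Big\lfloor\log_3\frac m{3J}\Big\rfloor\ge\log_3\frac{2m}\kappa .$$

There are at most $2J3^r+1\le m$ components, and $8\epsilon/L\le8/\sqrt\kappa\le1/(5\sqrt J)<\alpha$. Finally, $Jr/128\ge10^{-6}\kappa\log(2m/\kappa)$.

For the general bound, take $c_2=10^{-6}/2$. If $E<3200$, the bound is trivial. Otherwise, either $p\ge E/2$ and (a) applies, or $m\ge\kappa\log(2m/\kappa)\ge E/2\ge1600$ and (b) applies. $\square$

**Remark 3.** Family 2 also separates $\theta$-stationarity from near-stationarity. Consider a point $(s,0)$ with $\Lambda(s)>\gamma$. All components (12) are within $8|s-s^*|$ of being active there, and they have the supergradients $(\tau_\pm'(s)-\varphi'(s),a)$. The first entries take both signs, and $0\in\operatorname{conv}\mathcal A$ because $G\ge0$. Hence a convex combination of these supergradients vanishes. By taking $\gamma$ and $|s-s^*|$ small, we obtain a point that is exactly $\theta$-stationary for any prescribed $\theta>0$. By Lemma 5, it is farther than $1/10$ from every $\epsilon$-stationary point with $\epsilon<\alpha$.

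## 5. Conclusions

Near-stationary points of a Lipschitz piecewise-concave function can be found deterministically with a number of oracle calls that depends on the numbers of components and constraints, but not on the number of variables. For $m\ge2$, $\epsilon\le L/40$ and $\Delta\ge7L\delta$, the worst-case number of calls is $e^{\Theta(E)}$ up to a factor polynomial in $L/\epsilon$ and $\Delta/(\delta\epsilon)$, and randomization does not change the order of the exponent.

PCNS is a theoretical method, and the constants in our two exponents are far apart. We have not determined the best polynomial factor, nor the dependence on $p$ for a single concave component. It also remains open whether the arithmetic work can be brought down to the order of the number of oracle calls.
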